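# Dynamic group testing with delayed results: the exact trade-off between tests and infections caught at steady incidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daily pooled testing with isolation can slow an epidemic as well as testing everybody individually. The existing theory assumes that each day's results are back before the next pools are formed. When the laboratory needs $d\ge2$ days, people whose results are pending stay in the pools and mask new infections. How many tests are needed then, and who should be tested when?

We answer this question for $N$ individuals with a constant daily infection probability $p$, where $p\to0$ and $k=Np\to\infty$. Recovery times are geometric, pool sizes are unrestricted, and test outcomes pass independently through a fixed noisy channel. For every fixed $d$ and $c$, we determine the largest long-run fraction $f(c)$ of infections that can be identified from samples taken before recovery, with $ck\ln(1/p)$ tests and $O(k)$ isolations per day. The upper bound covers all schedules and all adaptive policies. A polynomial-time policy with $o(k)$ false isolations attains it.

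The delay costs no extra tests up to an explicit value of $f$, and it costs strictly more beyond that value. We also treat the SIR stochastic block model with imported cases and comparable transmission rates within and between communities. There we find the sharp daily budget for holding all communities at a common steady incidence.

## I. Introduction

A screening program stops transmission only by acting on results, and results take time. Epidemiological studies single out turnaround time as a main determinant of whether screening works [2].

Srinivasavaradhan, Nikolopoulos, Fragouli and Diggavi [1] asked how many pooled tests per day are needed to match *complete testing*, in which everyone is tested individually every day. Their results arrive after one day. The designer therefore knows yesterday's infections when forming today's pools, and each day becomes a static problem. They used this reduction to prove that known designs are order-optimal when infection probabilities are comparable.

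The reduction fails once the delay exceeds the interval between samples. Someone sampled yesterday, whose result is pending, cannot be kept out of today's pools on the strength of that result. By the time today's pools are decoded we may know that this person was infected, but every pool containing them is then wasted. Testing each person only once every $d$ days avoids the waste, but it finds infections later and misses some of them. Between these options lie many others: mixed schedules, retesting of suspects, and decoders that collect evidence over several days.

In this paper we find the best of all these options when incidence is low and constant. Our main result (Theorem 1) gives the optimal fraction $f(c)$ of infections caught as the value of a finite-dimensional program. It has three consequences (Corollary 1), in which $r$ denotes the daily recovery probability.

- The entropy bound can be met exactly when the target fraction is at most $(1-(1-r)^d)/(rd)$.
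- Catching all but a vanishing fraction of infections costs an explicit factor more when $d\ge2$.
- With noiseless tests, every optimal solution between these two regimes puts some people, but not all, on a daily schedule, although everyone has the same risk.

For example, take noiseless tests, $r=0.1$ and $d=2$. Catching 95% of infections takes about $0.95\,k\log_2(1/p)$ tests per day. Catching almost all of them takes about $1.56\,k\log_2(1/p)$.

The main difficulty is the upper bound on $f$, because a general policy has no schedule. We assign an effective testing period to each infection by asking when the policy would have caught the same person had they been infected on other days. These periods depend on the whole epidemic. We remove that dependence one test at a time, using a random coloring and the wringing method. Finally, Theorem 2 carries the result over to the block model of [1] with imported cases, where incidence responds to the policy.

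Section II reviews related work and Section III sets up the problem. Section IV contains the results, Section V evaluates them numerically, and Section VI lists open questions.

## II. Related work

The closest work is [1], which follows a continuous-time study by the same authors [3]. Doger and Ulukus [4] study Dorfman testing with quarantine in the block model. Arasli and Ulukus [5] analyze particular algorithms under a daily test budget, with results available before the next round. Aldridge [6] studies the number of infections found per test in a static setting. Dimitriou and van Leeuwaarden [7] study how pool size affects turnaround in a queueing model. We know of no earlier matching bounds over all policies for delays longer than one round.

For static testing, the noiseless exact-recovery threshold is known [8], [9]. Coja-Oghlan et al. [10] show that recovery with $o(k)$ errors is possible in polynomial time at channel capacity when $k=N^\theta$. The case $d=1$ of Theorem 1 is essentially this static result. Our contribution is the case $d\ge2$.

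Several tools are borrowed. The information in a test given part of the infected set is a standard quantity [11]. Summing such bounds over nested sets of users comes from multiple-access theory [12], as does the wringing method of Dueck [13] and Ahlswede [14]. Our decoder combines rate splitting [15] with separate decoding of items, due to Malyutov and Mateev (see [16]). It controls error propagation by an expansion argument like those of [8], [10].

## III. Preliminaries and problem formulation

Logarithms are natural unless marked otherwise, and $[n]=\{1,\dots,n\}$. We let $N\to\infty$ with $p\to0$ and $k=Np\to\infty$, and write $\Lambda=\ln(1/p)$. The delay, recovery probability, channel and horizon are fixed, and implied constants may depend on them. For random counts, $o(k)$ is meant in probability.

### A. Preliminary: tests and information

The *input* of a test is 1 if its pool contains an infected individual and 0 otherwise. The result is drawn independently from $W_1$ or $W_0$ accordingly, where $W_0\ne W_1$ are laws on a finite set. Let $\iota(\pi)$ be the mutual information of this channel when the input is 0 with probability $\pi$. Define

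$$W^\pi=\pi W_0+(1-\pi)W_1,\qquad g(\nu)=e^{\nu}\iota(e^{-\nu})\quad(\nu\ge0).$$

The function $g$ is continuous, $g(0)=0$, and differentiation gives

$$g'(\nu)=\mathrm{KL}(W_1\|W^\pi)/\pi,\qquad \pi=e^{-\nu}.\tag{1}$$

The divergence is convex in $\pi$ and vanishes at $\pi=0$. Hence $g$ is increasing and concave.

If $Z$ is a random subset of a random set $A$, then for $0<q\le1$,

$$H(Z\mid A)\le \mathbb E|Z|\ln(1/q)+q\,\mathbb E|A|.\tag{2}$$

This follows by taking cross-entropy against the law $q^{|z|}/(1+q)^{|A|}$. With $A=[N]$ it gives $H(Z)\le\Lambda\,\mathbb E|Z|+k$. If $\mathbb E|Z|=O(k)$ and $\mathbb E|A|\le kp^{-o(1)}$, it gives $H(Z\mid A)=o(k\Lambda)$.

For $X=(X^{(0)},\dots,X^{(Q)})$, the *total correlation* is

$$\mathrm{TC}(X\mid V)=\sum_mH(X^{(m)}\mid V)-H(X\mid V).$$

It equals the expected divergence of the conditional law of $X$ from the product of its marginals. We use the following form of wringing, proved in Appendix A.

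**Lemma 1 (Wringing).** *Let $Z_j=(Z_j^{(0)},\dots,Z_j^{(Q)})$ for $j\in[M]$, where $Z_j^{(m)}$ is a function of $(X^{(m)},V)$. For every $\epsilon>0$ there is a set $\mathcal T\subseteq[M]$ of size at most $\mathrm{TC}(X\mid V)/\epsilon$ such that $\mathrm{TC}(Z_j\mid V,Z_{\mathcal T})\le\epsilon$ for all $j$.*

### B. The steady-incidence SIR model

Everyone is susceptible on day 0. On each day $t=1,\dots,D$, before samples are taken, each infected individual recovers with probability $r\in(0,1)$ and each susceptible one becomes infected with probability $p$. These events are independent, and recovery is permanent. This is the model of [1] with the daily infection probability held constant. Section IV-D restores transmission.

Put

$$\rho=1-r,\qquad w_n=1+\rho+\dots+\rho^{n-1},\qquad \psi_n=n/w_n .$$

Then $1=\psi_1<\psi_2<\cdots$. If someone is tested every $n$ days with a uniformly random phase, an infection is still present at its first test with probability $1/\psi_n$.

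### C. The delayed testing problem

The results of day $t$ arrive at the start of day $t+d$. A *policy* may use random coins, and it makes two choices for each day $t$:

- the pools of day $t$, based on the results of days up to $t-d$;
- a set $F_t$ of *flagged* individuals, based on the results of days up to $t$. These individuals are isolated from day $t+d$ on.

An individual is *caught* if they belong to $F_t$ for a day $t$ on which they are infected. A flag on someone not infected that day is *false*. We write $F=\bigcup_tF_t$.

The caught fraction measures the effect of a policy on transmission. An infection lasts $1/r$ days on average, and by memorylessness catching it removes $\rho^d/r$ of those days. Catching a fraction $f$ therefore multiplies the reproduction number by $1-\rho^df$. Noiseless complete testing has $f=1$.

## IV. Main results

We first state the trade-off and its consequences. We then prove the upper bound, construct a policy that meets it, and return to the block model.

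### A. The optimal trade-off

For $\nu\in[0,\infty)^d$, write $\nu_{\le n}=\nu_1+\dots+\nu_n$ and define

$$\sigma(\nu)=\sum_{n=1}^d\frac{w_d}{w_n}\nu_n,\qquad J_n(\nu)=e^{-\sigma(\nu)}\big[g(\nu_{\le n})-g(\nu_{\le n-1})\big].\tag{3}$$

Let $\mathcal J$ be the convex hull of the vectors $J(\nu)$. It is compact, because $J(0)=0$ and $\sum_nJ_n(\nu)\le\iota(e^{-\nu_{\le d}})\to0$ as $\nu_{\le d}\to\infty$.

**Definition 1.** For $c>0$,

$$f(c)=\max\Big\{\sum_{n=1}^dx_n:\ 0\le x\le cJ\text{ for some }J\in\mathcal J,\ \ \sum_{n=1}^d\psi_nx_n\le1\Big\}.\tag{4}$$

In words, a fraction $\psi_nx_n$ of the population is tested every $n$ days and yields $x_nk$ catches per day. A pool holds on average $\nu_n$ unidentified infections from this group. Counting the cases whose results are pending, it holds $\sigma(\nu)$ infections in all. When longer periods are decoded first, the pool supplies $J_n(\nu)$ nats about group $n$.

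The program is convex and $x=0$ satisfies its last constraint strictly. Lagrange duality gives

$$f(c)=\min_{0\le\gamma\le1}\{\gamma+c\,\Gamma(\gamma)\},\qquad \Gamma(\gamma)=\max_\nu\sum_{n=1}^d(1-\gamma\psi_n)^+J_n(\nu).\tag{5}$$

In particular, $f$ is concave and continuous.

**Theorem 1.** *Fix $c>0$ and a horizon $D\ge d$ in the steady-incidence model.*

*(i) Consider any sequence of policies with at most $cDk\Lambda$ tests in total and $\mathbb E|F|\le kp^{-o(1)}$. For all large $N$, the expected number of individuals caught is at most $(f(c)D+d)k$.*

*(ii) There is a polynomial-time policy with at most $ck\Lambda$ tests per day and $o(k)$ expected false flags that, for all large $N$, catches at least $(f(c)D-d)k$ individuals in expectation.*

About $Dk$ infections occur, so $f(c)$ is the optimal long-run fraction caught. Part (i) allows far more false isolations than there are infections.

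Let $\mathrm{Cap}=\max_\pi\iota(\pi)$ and $\mathrm{Cap}_d=\max_\pi\pi^{w_d-1}\iota(\pi)$. Note that $\mathrm{Cap}_d<\mathrm{Cap}$ for $d\ge2$.

**Corollary 1.**

*(a) $f(c)\le c\,\mathrm{Cap}$, with equality if and only if $c\,\mathrm{Cap}\le w_d/d$.*

*(b) $f(c)=1$ if and only if $c\ge1/\mathrm{Cap}_d$.*

*(c) If tests are noiseless and $w_d/(d\,\mathrm{Cap})<c<1/\mathrm{Cap}_d$, then every maximizer of (4) has $0<x_1<1$.*

The proof is in Appendix D.

### B. An upper bound for all policies

Think of $e(s)$ as the day on which a given person would be flagged if infected on day $s$. The next lemma assigns an effective period $\ell(s)$ to each infection day, however irregular $e$ is. We set $\rho^\infty=0$.

**Lemma 2 (Effective periods).** *Let $e:[D]\to[D]\cup\{\infty\}$ satisfy $e(s)\ge s$. There are random variables $\ell(s)\in[d]$, with $\ell(s)=d$ whenever $e(s)\ge s+d$, such that*

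$$\sum_s\rho^{e(s)-s}\,\mathbb E\,\psi_{\ell(s)}\le D,\tag{6}$$

$$\sum_{s:\ t-d<s\le t\le e(s)}\rho^{t-s}\,\mathbb E\,[1/w_{\ell(s)}]\le1\qquad\text{for all }t\in[D].\tag{7}$$

The proof is in Appendix B. Inequality (6) will give the last constraint in (4), and (7) will give the load $\sigma$ in (3).

*Proof of Theorem 1(i).* We prove a slightly stronger statement, which Section IV-D needs. The results of day $t$ may come with a *message* of entropy $O(k)$ given the coins. The message is computed from the coins, the earlier results, and the infection statuses up to day $t$.

**Set-up.** Make each pair $(i,s)\in[N]\times[D]$ an *exposure* independently with probability $p$. Give each exposure a geometric duration, truncated at $D$. An individual's infection is their first exposure, which occurs on day $S_i$. Let $X$ collect all exposures and durations, and let $\mathcal D$ be the set of individuals ever infected.

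Give each day $M=\lceil cDk\Lambda\rceil$ slots, with empty pools in unused slots. Slot $j$ of day $t$ has an independent noise pair $\xi_{t,j}\sim W_0\otimes W_1$. The input $\mathsf{in}_{t,j}$ selects the coordinate that becomes the result $Y_{t,j}$.

We introduce two independent objects that the policy ignores. The first is a uniformly random coloring $\chi:[N]\to[Q]$, where $Q$ is a large constant. The second is a random panel $\Xi$ containing each individual independently with probability $\sqrt p$. We add the statuses of the panel to each message, which costs $O(k)$ by (2).

All entropies below are conditioned on the coins, $\chi$ and $\Xi$. Let $\mathcal Y_t$ denote the results and messages up to day $t$.

**Step 1: labels.** Rerun the policy with individual $i$ infected from day $s$ onward, keeping all other infections, the noise and the coins unchanged. Let $e_i(s)$ be the first day $t\ge s$ on which $i$ is flagged in this run, or $\infty$ if there is none.

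The map $e_i$ does not depend on the exposures of $i$. The real run agrees with the rerun for $s=S_i$ until $i$ recovers. So $i$ is caught exactly when $e_i(S_i)$ is finite and $i$ is still infected on that day.

Apply Lemma 2 to $e_i$, and give each $i\in\mathcal D$ a label $\ell_i$ drawn from the law of $\ell(S_i)$. Since $\mathbb P(S_i=s)\le p$, inequality (6) gives

$$\mathbb E\sum_{i\text{ caught}}\psi_{\ell_i}\le Dk.$$

Take $\gamma$ optimal in (5). Put $\alpha_n=(1-\gamma\psi_n)^+$ for $n\le d$, $\alpha_{d+1}=0$, and $\delta_h=\alpha_h-\alpha_{h+1}\ge0$. Let $K_h$ be the expected number of caught individuals with label at most $h$. As $1\le\gamma\psi_n+\sum_{h\ge n}\delta_h$, the expected number caught satisfies

$$K_d\le\gamma Dk+\sum_{h=1}^d\delta_hK_h.\tag{8}$$

**Step 2: information needed.** Let $B_h=\{i\in\mathcal D:\ell_i>h\}$. We have $H(X)\ge\Lambda\mathbb E|\mathcal D|$ and $H(X\mid\mathcal D)=O(k)$. By (2),

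$$H(B_h)\le\Lambda\mathbb E|B_h|+k,\qquad H(X\mid\mathcal Y_D,B_h)\le\Lambda\mathbb E|\mathcal D\setminus(B_h\cup F)|+o(k\Lambda).$$

Hence $I(X;\mathcal Y_D\mid B_h)\ge\Lambda K_h-o(k\Lambda)$.

This mutual information is also at most $H(\mathcal Y_D\mid B_h)-H(\mathcal Y_D\mid X)+H(B_h\mid X)$, and the last term is $O(k)$. Expand the other two terms by days. The first $d-1$ days contribute at most $I(X;\mathcal Y_{d-1})\le(d-1)k\Lambda+O(k)$, and the messages contribute $O(k)$. With $Y_t=(Y_{t,j})_j$, we obtain

$$\Lambda K_h\le(d-1)k\Lambda+\sum_{t=d}^D\Big[H(Y_t\mid\mathcal Y_{t-1},B_h)-\sum_jH(Y_{t,j}\mid\mathsf{in}_{t,j})\Big]+o(k\Lambda).\tag{9}$$

**Step 3: restoring independence.** Fix $t\ge d$. Call an individual who is infected on day $t$ *old* if $S_i\le t-d$, and *recent* otherwise. Define their *class* to be

- $d$, if they are old;
- $\ell_i$, if they are recent and $e_i(S_i)\ge t$;
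- $d+1$, if they are recent and $e_i(S_i)<t$.

An old individual who was not flagged before day $t$ has label $d$, by Lemma 2. So everyone of class above $h$ lies in $B_h\cup F_1\cup\dots\cup F_{t-1}$. By (2), the set of these individuals has entropy $o(k\Lambda)$ given $(\mathcal Y_{t-1},B_h)$.

Let $X^{(0)}$ be the set of exposures up to day $t-d$. For $m\in[Q]$, let $X^{(m)}$ be the set of exposures on days $t-d+1,\dots,t$ of individuals with color $m$. These $Q+1$ sets are independent given $\mathcal Y_{t-d}$.

Mark the first exposure of each currently infected individual with their class, and mark all other exposures 0. Let $L$ consist of the $Q+1$ lists of marks, each in lexicographic order of the exposures. It records no identities, and $H(L)=O(k)$. Conditioning on $L$ therefore creates total correlation at most $O(k)$ among the $X^{(m)}$.

Let $Z_j^{(m)}$ be the largest mark of an exposure in $X^{(m)}$ belonging to a member of pool $j$, or 0 if there is none. It is a function of $(X^{(m)},\mathcal Y_{t-d},L)$. Apply Lemma 1 with $\epsilon=\Lambda^{-1/2}$, and set $\mathcal V=(\mathcal Y_{t-d},L,Z_{\mathcal T})$. Then $H(L,Z_{\mathcal T})=O(k\sqrt\Lambda)$.

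Let $\lambda_j$ be the law of $Z_j$ given $\mathcal V$. By Pinsker's inequality, its expected total variation distance from the product of its marginals is $o(1)$, uniformly in $j$.

Write $\bar Z_j=\max_mZ_j^{(m)}$, so that the input is $\mathbf 1\{\bar Z_j>0\}$. Revealing $\mathcal V$ and the individuals of class above $h$ gives

$$H(Y_t\mid\mathcal Y_{t-1},B_h)\le\sum_jH\big(Y_{t,j}\mid\mathcal V,\mathbf 1\{\bar Z_j>h\}\big)+o(k\Lambda).$$

The marks may depend on the noise. However, the pairs $\xi_{t,j}$ are independent of each other and of $(X,\mathcal Y_{t-d})$, so

$$\sum_jI(\xi_{t,j};\mathcal V,Z_j)\le I\big((\xi_{t,j})_j;X,\mathcal Y_{t-d},L\big)\le H(L)=o(M).$$

By Pinsker's inequality and uniform continuity of entropy, treating $\xi_{t,j}$ as independent of $(\mathcal V,Z_j)$ changes the sum of conditional entropies by $o(M)$.

For a law $\lambda$ of such a vector $Z$, put $P_h=\lambda(\bar Z\le h)$ and $\mathcal I_h(\lambda)=P_h\,\iota(P_0/P_h)$, with value 0 if $P_h=0$. We have shown that the bracket in (9) is at most

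$$\sum_j\mathbb E\,\mathcal I_h(\lambda_j)+o(k\Lambda).\tag{10}$$

**Step 4: a concave bound for one test.** Let $P_*=\lambda(Z^{(1)}=\dots=Z^{(Q)}=0)$. Let $P_{1,n}$ be the probability that $Z^{(0)}=0$ and exactly one other coordinate is nonzero, with value $n$. Define

$$y_n=P_{1,n}\ \ (n<d),\qquad y_d=P_{1,d}+P_0\ln\frac{P_*}{P_0},\qquad \Phi(\lambda)=\sum_{h=1}^d\delta_hP_0\,g\Big(\frac{y_{\le h}}{P_0}\Big).$$

The function $(v,y)\mapsto v\,g(y/v)$ extends continuously to $[0,\infty)^2$. It is concave, and nondecreasing in $y$. Each $y_n$ is concave in $\lambda$, and $P_0$ is linear. So $\Phi$ is continuous and concave.

Suppose that $\lambda$ is a product law with $Z^{(0)}\in\{0,d\}$ and $P_0>0$. Then $\ln(P_h/P_0)$ is a sum over coordinates. Coordinate 0 contributes $\ln(P_*/P_0)$ if $h=d$, and nothing otherwise. Applying $\ln(1+z)\le z$ to the other coordinates gives $\ln(P_h/P_0)\le y_{\le h}/P_0$.

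Since $\mathcal I_h=P_0\,g(\ln(P_h/P_0))$, we get $\sum_h\delta_h\mathcal I_h\le\Phi$ for product laws. This also holds when $P_0=0$, because the left side then vanishes. Continuity and Jensen's inequality now yield

$$\sum_h\delta_h\,\mathbb E\,\mathcal I_h(\lambda_j)\le\mathbb E\,\Phi(\lambda_j)+o(1)\le\mathbb E\,\Phi(\bar\lambda_j)+o(1).$$

Here $\bar\lambda_j$ is the law of $Z_j$ given only $\mathcal Y_{t-d}$, the coins and $\Xi$. In particular, the coloring has been averaged out.

**Step 5: the effect of the delay.** We claim that $\bar\lambda_j$ satisfies

$$\sum_{n=1}^d\frac{w_d}{w_n}y_n\le P_0\ln\frac1{P_0}+\frac{w_d}Q+o(1),\tag{11}$$

where the error tends to zero in mean, uniformly in $j$.

Condition also on all exposures up to day $t-d$ and their durations. This determines the indicator $\omega$ that the pool has no old infected member. It also determines the set $A$ of members still susceptible on day $t-d$. Each member of $A$ is infected on day $t$ independently with probability $q=(1+o(1))pw_d$. With $z=q|A|$, the events defining $P_*$ and $P_0$ have probabilities $e^{-z}+o(1)$ and $\omega e^{-z}+o(1)$.

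Fix $i\in A$, and condition further on the noise and on everyone else's exposures and durations. This determines $e_i$. By (7),

$$\sum_{n\le d}\mathbb P(i\text{ is infected on day }t\text{ with class }n)/w_n\le p.$$

Summing over $i\in A$ gives

$$\sum_{n\le d}\frac{w_d}{w_n}\mathbb P(\text{the pool has one infected member, recent and of class }n)\le\omega w_d|A|p(1-q)^{|A|-1}.$$

The right side is $\omega ze^{-z}+o(1)$. The events defining the $P_{1,n}$ can also occur with several recent infected members, all of one color. This has probability at most $1/Q$.

The panel provides the estimate $\hat z=q|A\cap\Xi|/\sqrt p$, which is determined by $\mathcal Y_{t-d}$, the coins and $\Xi$. Since $A$ is independent of $\Xi$,

$$\mathbb E(\sqrt{\hat z}-\sqrt z)^2\le\mathbb E[(\hat z-z)^2/z;\ z>0]\le q/\sqrt p\to0.$$

Both $e^{-z}$ and $ze^{-z}$ are Lipschitz in $\sqrt z$, so we may replace $z$ by $\hat z$. Now remove the extra conditioning, and let $\bar\omega$ be the conditional mean of $\omega$. Up to $o(1)$,

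$$P_*=e^{-\hat z},\qquad P_0=\bar\omega e^{-\hat z},\qquad \sum_n\frac{w_d}{w_n}P_{1,n}\le\bar\omega\hat ze^{-\hat z}+\frac{w_d}Q=P_0\ln\frac1{P_*}+\frac{w_d}Q.$$

The last step uses uniform continuity of $v\ln v'$ on $0\le v\le v'\le1$. Adding $P_0\ln(P_*/P_0)$ proves (11).

Suppose that (11) holds without its two error terms. If $P_0=0$, then $y=0$ and $\Phi=0$. Otherwise put $\nu=y/P_0$. Then (11) says $P_0\le e^{-\sigma(\nu)}$, so

$$\Phi\le e^{-\sigma(\nu)}\sum_h\delta_hg(\nu_{\le h})=\sum_n\alpha_nJ_n(\nu)\le\Gamma(\gamma).$$

The pair $(P_0,y)$ lies in a compact set that does not depend on $Q$. With the error terms, therefore, $\Phi\le\Gamma(\gamma)+\epsilon_Q+o(1)$, where $\epsilon_Q\to0$ as $Q\to\infty$. Unused slots have $\Phi=0$.

Sum over all slots and days, and combine (8)–(10) with $\sum_h\delta_h\le1$. This gives

$$K_d\le\big(\gamma D+c\,\Gamma(\gamma)D+d-1+O(\epsilon_Q)+o(1)\big)k.$$

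The constant in $O(\epsilon_Q)$ does not depend on $Q$. Taking $Q$ large proves (i). ∎

### C. A policy that attains the bound

We need a static design for the case in which the decoder, but not the designer, knows some of the infected individuals.

**Lemma 3 (Layered design).** *Fix $c>0$, $J\in\mathcal J$ and $x\ge0$ with $x_n<cJ_n$ whenever $x_n>0$. For these $n$, let $A_n\subseteq[N]$ be disjoint known groups. Suppose that the infected members of $A_n$ consist of at most $(x_n+o(1))k$ targets and at most $(x_n(w_d/w_n-1)+o(1))k$ known cases.*

*There is a random design with at most $ck\Lambda$ tests, chosen without knowledge of who is infected, and a polynomial-time decoder with the following property. Given any estimate of the known cases with $o(k)$ errors, the decoder returns the targets with $o(k)$ errors.*

The proof is in Appendix C.

*Proof of Theorem 1(ii).* Multiply a maximizer of (4) by $1-\epsilon$. The resulting $x$ satisfies the hypothesis of Lemma 3 with a budget $c'<c$. The policy has three parts.

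**Schedules.** Independently give each individual period $n$ with probability $\psi_nx_n$, together with a uniform phase. The individual is *due* every $n$ days. The remaining individuals are never due.

**Screening.** Each day, run $\lceil k\sqrt\Lambda\rceil=o(k\Lambda)$ extra tests. Each contains every non-isolated individual independently with probability $1/k$. With high probability at most $2k/r$ individuals are infected, so such a test has input 0 with probability at least some constant $\pi_0>0$.

Choose a result $y^*$ with $W_1(y^*)>W_0(y^*)$. The number of screening tests that contain $i$ and show $y^*$ is binomial. Its mean is $(W_1(y^*)+o(1))\sqrt\Lambda$ if $i$ is infected, and at most $(W^{\pi_0}(y^*)+o(1))\sqrt\Lambda$ otherwise. Thresholding halfway gives a set $E_t$ of *suspects* that misclassifies each non-isolated individual with probability $o(1)$. Put $E_t=\emptyset$ for $t\le0$.

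**Main pools.** On day $t$, let $A_n$ consist of the non-isolated individuals of period $n$ who are due and lie outside $E_{t-d}$. The targets are its infected members whose infection began in the last $n$ days. Its other infected members are the known cases. Apply Lemma 3, estimating the known cases by the group members in $(F_1\cup\dots\cup F_{t-1})\cap E_t$. Let $F_t$ be the output, truncated to at most $2k$ individuals.

We show by induction that, up to $o(k)$ errors, $F_t$ consists of the infected individuals for whom $t$ is the first due day of their infection.

Consider the individuals of period $n$ who are due on day $t$. At most $(x_n\rho^a/w_n+o(1))k$ of them carry an infection that began on day $t-a$. Those with $a\ge d$ were infected on day $t-d$, so all but $o(k)$ of them are excluded from $A_n$. Summing over $a<n$ and over $n\le a<d$ gives the two counts that Lemma 3 requires.

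By induction, all but $o(k)$ known cases were flagged earlier, and only $o(k)$ targets were. Screening misclassifies $o(k)$ of the $O(k)$ individuals flagged earlier. So the estimate has $o(k)$ errors, and Lemma 3 applies.

Finally, $|E_{t-d}|=o(N)$, so only $o(k)$ members of $E_{t-d}$ become infected after day $t-d$. Excluding them, and the falsely flagged, loses $o(k)$ targets. This completes the induction.

Each day $t\ge d$ therefore yields $((1-\epsilon)f(c)-o(1))k$ catches. The truncation turns $o(k)$ false flags in probability into $o(k)$ in expectation. Choosing $\epsilon<1/D$ proves (ii). ∎

The induction used only that, given the past, infections are independent with probabilities at most $(1+o(1))p$. The next proof relies on this.

### D. Back to the stochastic block model

As in [1], divide the population into communities of size $C$, which may depend on $N$. The transmission probabilities are $q_1$ within a community and $q_2$ between communities. Assume that $q_2\le q_1\le\eta q_2$ for a constant $\eta$, that $Cq_1+(N-C)q_2\to\beta$, and that $R_0=\beta/r>1$.

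We start with no infections, and now let $p$ be the daily probability of infection from outside. Isolated individuals neither transmit, become infected, nor get tested. Let $I_j^{(t)}$ count the infected, non-isolated members of community $j$ on day $t$. A susceptible, non-isolated member of that community is infected on the next day with probability

$$p_j^{(t+1)}=1-(1-p)(1-q_1)^{I_j^{(t)}}(1-q_2)^{\sum_{j'\ne j}I_{j'}^{(t)}}.$$

**Definition 2.** A policy *stabilizes the epidemic at level $u$* if it flags at most $O(k)$ individuals per day and there are constants $u_t\to u<\infty$ such that, for each $t$, $\max_j|p_j^{(t)}/p-u_t|\to0$ in probability.

**Theorem 2.** *In this model, let $R(c)=R_0(1-\rho^df(c))$, and allow $bk\Lambda$ tests per day, where $b>0$.*

*(i) If a policy stabilizes the epidemic at level $u$, then $R(b/u)\le1-1/u$.*

*(ii) If $R(b/u)<1-1/u$, then some polynomial-time policy stabilizes it at level $u$.*

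*Consequently, stabilization is possible for $b>b^*$ and impossible for $b<b^*$, where*

$$b^*=\inf\Big\{\frac c{1-R(c)}:\ c>0,\ R(c)<1\Big\},\qquad\inf\emptyset=\infty.$$

*Proof.* Both $q_1$ and $q_2$ are $O(1/N)$. So whenever $O(k)$ individuals are infected,

$$p_j^{(t+1)}=p+q_1I_j^{(t)}+q_2\sum_{j'\ne j}I_{j'}^{(t)}+o(p).\tag{12}$$

We prove (ii) first. Scale down a maximizer of (4) at $c=b/u$ so that $f_0=\sum_nx_n$ satisfies $R_0(1-\rho^df_0)=1-1/u$. Run the policy of Section IV-C with $up$ in place of $p$.

Under error-free decoding, let $s_a$ be the probability that an infection is still present and not isolated at age $a$. Then $\beta\sum_as_a=R_0(1-\rho^df_0)=1-1/u$. Hence the sequence

$$u_1=1,\qquad u_{t+1}=1+\beta\sum_{a=0}^{t-1}s_au_{t-a}$$

is nondecreasing and converges to $u$.

Suppose that the convergence in Definition 2 holds up to day $t$. As $u_t\le u$, the analysis of Section IV-C applies. The run can then be coupled, with $o(k)$ discrepancies, to one with independent individuals, infection probabilities $u_1p,\dots,u_tp$, and error-free decoding.

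In that run $I_j^{(t)}$ is binomial with mean $(1+o(1))Cp\sum_{a<t}s_au_{t-a}$. By Chebyshev's inequality, some community deviates from its mean by $\epsilon k$ with probability at most $(N/C)\,O(Cp)/(\epsilon k)^2\to0$. Now (12) gives the convergence on day $t+1$.

We next prove (i). Fix $\epsilon>0$, and choose $t_0$ with $|u_t/u-1|<\epsilon$ for all $t>t_0$. Consider the $D$ days after $t_0$. During these days, clip all infection probabilities to the band $[(1-\epsilon)up,(1+\epsilon)up]$. This changes the run with probability $o(1)$.

Generate infections by comparing their probabilities with independent uniform variables $\zeta_{i,t}$. Call $i$ *special* if $i$ was infected by day $t_0$, or if some $\zeta_{i,t}$ falls in the band during these $D$ days. With high probability there are $O(k)$ special individuals. Condition on the history up to $t_0$, on the special set, and on all random variables of its members.

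Until they are isolated, the other individuals follow a steady-incidence model with $k'=((1-\epsilon)u+o(1))k$ infections per day. The statuses of the special individuals form a daily message of entropy $O(k)$. With this message we can simulate the given policy in the steady-incidence model: if a pool contains an infected special individual, we replace its result by a fresh draw from $W_1$.

Put $c'=b/((1-\epsilon)u)$. By the version of Theorem 1(i) with messages, at most $(f(c')D+d+o(1))k'$ non-special individuals are caught in expectation. Each catch saves at most $\rho^d/r$ expected infectious days. Only $O(kp)$ individuals are expected to be flagged before their infection. The expected number of infected, non-isolated person-days among non-special individuals is therefore at least

$$k'\big[D(1-\rho^df(c'))/r-O(1)\big],$$

where the $O(1)$ term does not depend on $D$.

On the other hand, averaging (12) over communities shows that $\sum_jI_j^{(t)}/k\to(u_{t+1}-1)/\beta$ in probability. The non-special count is dominated by a binomial variable of mean $O(k)$, so this upper bound also holds for its expectation. Comparing the two bounds gives

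$$(1+\epsilon)u-1\ge(1-\epsilon)u\,R(c')-O(1/D).$$

Letting $D\to\infty$ and then $\epsilon\to0$ proves (i). The formula for $b^*$ follows by substituting $c=b/u$ in (i) and (ii). ∎

**Remark 1.** The criterion in [1] is exact identification on every day. Ours allows $o(k)$ errors, which leave the limiting reproduction number unchanged.

**Remark 2.** Theorem 2 concerns policies under which all communities approach one steady incidence. It does not bound policies that keep the incidence oscillating or unequal across communities.

## V. Numerical results

The table evaluates Corollary 1 for noiseless tests and $r=0.1$, the recovery probability used in [1]. Budgets are in units of $k\log_2(1/p)$ tests per day. These are values of the asymptotic formulas, not simulations.

| Delay $d$ | 1 | 2 | 3 | 5 | 7 |
|---|---|---|---|---|---|
| Largest fraction caught at the entropy bound, $w_d/d$ | 1 | 0.950 | 0.903 | 0.819 | 0.745 |
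| Budget needed for $f=1$, $\mathrm{Cap}/\mathrm{Cap}_d$ | 1 | 1.56 | 2.01 | 2.70 | 3.23 |

With a three-day delay, the last tenth of the infections costs more tests than the first nine tenths.

Different schedules can also gain from sharing pools. For $d=2$, the choice $\nu=(0.15,0.45)$ catches 96.8% of infections with budget 1.12. Running the same daily and two-day groups in separate pools requires 1.17.

## VI. Conclusions and open questions

At low, steady incidence, we determined how many infections a given number of pooled tests can catch under any fixed laboratory delay. No adaptive policy improves, to first order, on a simple structure. It consists of a mixture of periodic schedules with periods at most $d$, shared pools, and a cheap screen that keeps old infections out of those pools.

Several questions remain. We do not know the threshold for exact identification when $d\ge2$, or how much an oscillating policy can save in the block model. Small communities with $q_1\gg q_2$ are not covered; there, pending cases cluster and may spoil fewer pools. It would also be useful to treat bounded pool sizes and the continuous-time network model.

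## References

[1] S. R. Srinivasavaradhan, P. Nikolopoulos, C. Fragouli and S. Diggavi, "Dynamic group testing to control and monitor disease progression in a population," arXiv:2106.10765, 2021.

[2] D. B. Larremore et al., "Test sensitivity is secondary to frequency and turnaround time for COVID-19 screening," *Science Advances*, vol. 7, 2021.

[3] S. R. Srinivasavaradhan, P. Nikolopoulos, C. Fragouli and S. Diggavi, "An entropy reduction approach to continual testing," *IEEE ISIT*, 2021.

[4] M. Doger and S. Ulukus, "Dynamical Dorfman testing with quarantine," arXiv:2201.07204, 2022.

[5] B. Arasli and S. Ulukus, "Dynamic SAFFRON: Disease control over time via group testing," arXiv:2205.09520, 2022.

[6] M. Aldridge, "Pooled testing to isolate infected individuals," arXiv:2107.09633, 2021.

[7] I. Dimitriou and J. van Leeuwaarden, "Pooled testing under congestion: Operational scaling laws for pool-size selection," arXiv:2610.37729, 2026.

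[8] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," arXiv:1911.02287, 2019.

[9] W. H. Bay, E. Price and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," arXiv:2006.01325, 2020.

[10] A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien and O. Scheftelowitsch, "Noisy group testing via spatial coupling," arXiv:2402.02895, 2024.

[11] G. K. Atia and V. Saligrama, "Boolean compressed sensing and noisy group testing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] D. Tse and S. Hanly, "Multiaccess fading channels, Part I," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[13] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 6, 1981.

[14] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

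[15] A. Grant, B. Rimoldi, R. Urbanke and P. Whiting, "Rate-splitting multiple access for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[16] J. Scarlett and V. Cevher, "Near-optimal noisy group testing via separate decoding of items," arXiv:1710.08704, 2017.

## Appendix A: Proof of Lemma 1

Since $Z_j$ is a function of $(X,V)$,

$$\mathrm{TC}(X\mid V)-\mathrm{TC}(X\mid V,Z_j)=\sum_mI(X^{(m)};Z_j\mid V)-H(Z_j\mid V).$$

Each term of the sum is at least $H(Z_j^{(m)}\mid V)$, so the right side is at least $\mathrm{TC}(Z_j\mid V)$. While some $Z_j$ has conditional total correlation above $\epsilon$, add it to the conditioning. Each addition lowers the nonnegative total correlation of $X$ by more than $\epsilon$, which bounds the number of additions. ∎

## Appendix B: Proof of Lemma 2

Minimizing the left side of (6) subject to (7) is a linear program in the laws of the $\ell(s)$. It is feasible, since we may take $\ell\equiv d$. For multipliers $\mu_1,\dots,\mu_D\ge0$, define

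$$A_s=\sum_{t=s}^{\min\{e(s),\,s+d-1,\,D\}}\mu_t\rho^{t-s},\qquad v_s=\min_\ell\frac{\rho^{e(s)-s}\ell+A_s}{w_\ell},$$

where the minimum is over the labels allowed for $s$. By duality, it suffices to prove

$$\sum_sv_s\le D+\sum_t\mu_t.\tag{13}$$

**Reduction to short waits.** The value $v_s$ depends on $e$ only through $e(s)$. Suppose that $e(s)\ge s+d$, so that only $\ell=d$ is allowed.

If $v_s\le1$, replace $e(s)$ by $s$. The new value is at least 1, because $\ell\ge w_\ell$.

If $v_s>1$, replace $e(s)$ by $\min\{s+d-1,D\}$. This leaves $A_s$ unchanged. For every $\ell\le d$,

$$\rho^{d-1}\ell+A_s\ge v_sw_d-\rho^{d-1}(d-\ell)\ge v_sw_d-(w_d-w_\ell)\ge v_sw_\ell .$$

So neither replacement lowers $v_s$. We may therefore assume that $e(s)\le\min\{s+d-1,D\}$ for all $s$.

**Interpolation.** Let $\phi$ be the piecewise linear function on $[0,1/r)$ with $\phi(w_n)=n$ for all $n\ge0$, where $w_0=0$. It is convex. Since $w_{n+1}=1+\rho w_n$, it satisfies $\phi(1+\rho u)=\phi(u)+1$. The function $\psi(u)=\phi(u)/u$, with $\psi(0)=1$, is nondecreasing. Put

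$$U_t=\sum_{s\le t\le e(s)}\rho^{t-s}\in[1,w_d],\qquad m_s=\max_{s\le t\le e(s)}U_t .$$

The point $(m_s,\phi(m_s))$ is a convex combination of the points $(w_\ell,\ell)$ with $\ell\in[d]$. Hence

$$v_s\le\rho^{e(s)-s}\psi(m_s)+A_s/m_s.$$

Since $m_s\ge U_t$ for $s\le t\le e(s)$, we have $\sum_sA_s/m_s\le\sum_t\mu_t$. It remains to show that $\sum_s\rho^{e(s)-s}\psi(m_s)\le D$.

**A potential.** Write $\wedge$ for the minimum, and define

$$\theta_{s,t}=\max_{s\le t'\le t}\psi(U_{t'}),\qquad V_t=\sum_{s\le t}\rho^{(t\wedge e(s))-s}\,\theta_{s,\,t\wedge e(s)}.$$

Then $V_0=0$, and $V_D$ is the sum to be bounded. For $0\le t<D$,

$$V_{t+1}-V_t=\psi(U_{t+1})+\sum_{s\le t<e(s)}\rho^{t-s}\big[\rho\max\{\theta_{s,t},\psi(U_{t+1})\}-\theta_{s,t}\big].$$

Let $u=\sum_{s\le t<e(s)}\rho^{t-s}$, so that $U_{t+1}=1+\rho u\ge u$. Each bracket decreases in $\theta_{s,t}$, and $\theta_{s,t}\ge\psi(U_t)\ge\psi(u)$. Therefore

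$$V_{t+1}-V_t\le\psi(U_{t+1})+u\big[\rho\psi(U_{t+1})-\psi(u)\big]=\phi(U_{t+1})-\phi(u)=1.$$

So $V_D\le D$, which proves (13). ∎

## Appendix C: Proof of Lemma 3

Write $J$ as a finite mixture $\sum_m\theta_mJ(\nu^{(m)})$. Split the tests in proportions $\theta_m$, and split each $A_n$ at random in proportions $\theta_mJ_n(\nu^{(m)})/J_n$. This reduces the lemma to the case $J=J(\nu)$. Write $\sigma=\sigma(\nu)$.

**Design.** For each $n$ with $x_n>0$, cut $[\nu_{\le n-1},\nu_{\le n}]$ into finitely many intervals $[y_l-\Delta_l,y_l]$. Since $g'$ is monotone and integrable on this range, a fine enough partition has $ce^{-\sigma}\sum_l\Delta_lg'(y_l)>x_n$. Choose numbers $z_l>0$ that sum to $x_n$ and satisfy

$$z_l<ce^{-\sigma}\Delta_lg'(y_l).\tag{14}$$

Place each member of $A_n$ in *layer* $l$ with probability $z_l/x_n$. Each member of layer $l$ joins each of $\lfloor ck\Lambda\rfloor$ tests independently with probability $\Delta_l/(z_lk)$.

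Condition on the layers. Up to $o(1)$, a test contains on average at most $\Delta_l$ targets from layer $l$ and at most $\sigma-\nu_{\le d}$ known cases. We decode the layers in decreasing order of $y_l$.

**One layer with exact side information.** Call a test *clean* for layer $l$ if it contains no known case and no target from a layer decoded earlier. A test is clean with probability at least $e^{-(\sigma-y_l)}-o(1)$. A clean test has input 0 with probability at least $\pi-o(1)$, where $\pi=e^{-y_l}$.

Truncate $\ln(W_1/W^\pi)$ from below and subtract a small constant. By (1) and (14), this gives a bounded function $\tau$ and an $\epsilon>0$ with

$$\mathbb E_{W^\pi}e^\tau<1,\qquad c\,\frac{\Delta_l}{z_l}\,e^{-(\sigma-y_l)}\,\mathbb E_{W_1}\tau>1+3\epsilon .$$

The *score* of an individual is the sum of $\tau$ over the results of the clean tests that contain them. For large $N$, a target's score has mean at least $(1+3\epsilon)\Lambda$ and variance $O(\Lambda)$. So all but $o(k)$ targets in the layer score at least $(1+2\epsilon)\Lambda$.

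By Jensen's inequality $\mathbb E_{W_1}e^\tau>1$, so $\mathbb E_{W^{\pi'}}e^\tau$ decreases in $\pi'$. The law of large numbers then gives $\sum_{j\text{ clean}}(e^{\tau(Y_j)}-1)\le0$ with high probability. The memberships of an uninfected individual are independent of the results and of the clean set. On this event, therefore, their score has conditional exponential moment at most 1.

By Markov's inequality, such a score reaches $(1+\epsilon)\Lambda$ with probability at most $p^{1+\epsilon}$. Since $Np^{1+\epsilon}=o(k)$, only $o(k)$ uninfected individuals score that high.

**Errors in the side information.** The decoder computes scores from its estimated clean set. It outputs the members of the layer, other than estimated known cases, that score at least $(1+1.5\epsilon)\Lambda$.

All membership probabilities are at most $a/k$ for a constant $a$. Two properties hold with high probability. Both follow from $\mathbb P(Z\ge v)\le(e\,\mathbb EZ/v)^v$, valid for sums $Z$ of independent indicators.

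1. There is a constant $B$ such that, for each fixed $\delta>0$, every set of $m=\lceil\delta k\rceil$ individuals has at most $Bm\Lambda$ memberships. For large $B$, a given set fails with probability at most $(eac/B)^{Bm\Lambda}\le p^{2m}$. There are at most $(e/(\delta p))^m$ sets.

2. For each fixed $\zeta>0$ there is $\delta>0$ such that no set of $m=\lceil\zeta k\rceil$ individuals has $\zeta m\Lambda$ memberships within any $\delta k\Lambda$ tests. For small $\delta$, a given pair of sets fails with probability at most $(ea\delta/\zeta)^{\zeta m\Lambda}\le p^{3m}$. There are at most $(e/(\zeta p))^m$ sets of individuals and at most $(ec/\delta)^{\delta k\Lambda}\le p^{-m}$ sets of tests.

By the first property, $o(k)$ errors in the known cases and earlier layers change the clean status of $o(k\Lambda)$ tests. By the second, these changes move all but $o(k)$ scores by less than $\epsilon\Lambda/2$. So the layer is decoded with $o(k)$ errors. Induction over the finitely many layers completes the proof. ∎

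## Appendix D: Proof of Corollary 1

(a) We have

$$\sum_nJ_n(\nu)=e^{-(\sigma(\nu)-\nu_{\le d})}\iota(e^{-\nu_{\le d}})\le\mathrm{Cap}.$$

Equality is attainable, and it forces $\nu_n=0$ for $n<d$. So $f(c)=c\,\mathrm{Cap}$ exactly when $x=(0,\dots,0,c\,\mathrm{Cap})$ is feasible, that is, when $c\,\mathrm{Cap}\,\psi_d\le1$.

(b) Since $\psi_n>1$ for $n\ge2$, the value 1 requires $x=(1,0,\dots,0)$. This vector is feasible exactly when $c\max_\nu J_1(\nu)\ge1$. The maximum is $\max_{\nu_1}e^{-w_d\nu_1}g(\nu_1)=\mathrm{Cap}_d$.

(c) The range of $c$ is empty unless $d\ge2$. By (a) and (b), an optimal $\gamma$ in (5) lies in $(0,1)$. In the notation of Section IV-B, this gives $\alpha_1>0$ and $\delta_1>0$. For a maximizer $x\le cJ$, equality must hold throughout

$$\sum_nx_n\le\gamma+\sum_n\alpha_nx_n\le\gamma+c\sum_n\alpha_nJ_n\le\gamma+c\,\Gamma(\gamma).$$

So $x_1=cJ_1$, and $J$ is a mixture of vectors $J(\nu)$ for which $\nu$ maximizes $e^{-\sigma(\nu)}\sum_h\delta_hg(\nu_{\le h})$. For noiseless tests $g'(0+)=\infty$ by (1), so every such $\nu$ has $\nu_1>0$. Hence $0<x_1\le f(c)<1$. ∎
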